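# Sharp efficiency bounds for testing additive effects of high-dimensional covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cumulative covariance test of Li, Xu, Zhou and Zhu (2023) has efficiency 0.872 in the Gaussian linear model and also detects nonlinear effects. We determine how far any test can improve on it against local additive alternatives with $p$ independent continuous covariates, where $p\to\infty$ and $p=o(n^2)$. Our lower bounds use normal errors and worst-case coefficients. The matching rank tests allow any error law with four moments. We show that the cumulative covariance test cannot be improved uniformly, and we compute the exact price of raising 0.872. Its worst case, however, can be improved greatly. In linear models whose covariates have kurtosis at most $\kappa$, it requires a signal strength of order at least $\kappa$, whereas the best rank test requires order $(\log\kappa)^{1/2}$. For identically distributed covariates the optimal order is $(\log\kappa\,\log\log\kappa)^{1/3}$, which no test aggregating a single kernel attains. Both optimal orders are obtained with sharp constants as $\kappa\to\infty$.

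**Key words:** Asymptotic relative efficiency; cumulative covariance; high dimension; limit experiment; minimax testing.

## 1 Introduction

Let $Y$ be a response and $\mathbf x=(X_1,\ldots,X_p)^{\rm T}$ a vector of covariates. Given $n$ independent observations, we wish to test
$$H_0: E(Y\mid\mathbf x)=E(Y)\quad\text{almost surely}.\tag{1.1}$$
When $p$ is large, a common approach is to add up $p$ marginal measures of dependence. Zhong and Chen (2011) add squared covariances, and Zhang et al. (2018) add martingale difference divergences. Li et al. (2023) add cumulative covariances, which gives a test, called the CCov test below, that uses only the ranks of the covariates. In the linear model with independent standard normal covariates, the three efficiencies are 1, 0.891 and 0.872.

Classical rank theory suggests two questions. Can 0.872 be raised without losing power against other effects? And how much efficiency can a rank test guarantee when the covariates are not normal? In the two-sample location problem, the Wilcoxon test guarantees 0.864 (Hodges and Lehmann, 1956) and the normal scores test guarantees 1 (Chernoff and Savage, 1958).

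Earlier optimality results do not settle these questions. Quadratic tests are locally most powerful on average in high-dimensional regression (Goeman et al., 2006), and a Cramér–von Mises statistic has a similar property for parameter instability (Nyblom, 1989). Detection boundaries are known for linear regression (Ingster et al., 2010) and for smooth additive signals in white noise (Gayraud and Ingster, 2012). For one monotone sequence of length $d$, Wei et al. (2019) found the order $(\log d)^{1/2}$ of the squared testing radius. Feng et al. (2013) and Zhao and Yuan (2026) rank the response rather than the covariates.

We answer both questions for local additive alternatives with independent continuous covariates, $p\to\infty$ and $p=o(n^2)$. The lower bounds apply to arbitrary tests, with normal errors and worst-case coefficients. The contributions are as follows.

- We characterize the efficiencies that one test can have against all shapes of effect simultaneously. They are bounded by a quadratic form of unit Hilbert–Schmidt norm, and a rank test attains each nonnegative form of this kind.

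- A test that matches the CCov test against all increasing effects, even at one signal strength, cannot exceed 0.872. We also find the whole trade-off curve. Giving up a small fraction $\delta$ of the efficiency against every shape buys a gain of exact order $\delta^{3/4}/\log(1/\delta)$.

- We find the exact minimax test against monotone effects that are constant in the tails. It is a reweighted CCov test.

- For linear models with covariate kurtosis at most $\kappa$, we find the signal strength that rank tests require, with sharp constants as $\kappa\to\infty$. The order depends on whether the covariates share a distribution. When they do, a scan over many kernels beats every single kernel by an unbounded factor.

Several of our tools are classical. The passage to a limit experiment follows Le Cam (see van der Vaart, 1998, Chapter 15). Representing local power by a Hilbert–Schmidt operator goes back to Janssen (1995). Selecting the point of least norm in a convex hull is the maximin principle of Abelson and Tukey (1963). The sum and scan tests in Section 3.4, and the truncated second moment used there, build on Butucea and Ingster (2013).

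Section 2 presents the model, the rank tests and the limit experiment. Section 3 gives the efficiency bounds, and Section 4 discusses their scope. The proofs are in the supplement.

## 2 Rank Tests and a Limit Experiment

### 2.1 Local additive alternatives

The following assumption is in force unless stated otherwise.

**Assumption 1.** The covariates $X_1,\ldots,X_p$ are independent with continuous distribution functions $F_1,\ldots,F_p$. As $n\to\infty$, $p\to\infty$ and $p=o(n^2)$.

Put $U_s=F_s(X_s)$. A *shape* is a function $h\in L^4(0,1)$ with $\int h=0$ and $\int h^2=1$. Consider
$$Y=\sum_{s=1}^p\beta_sh_s(U_s)+\sigma\varepsilon,\tag{2.1}$$
where $\varepsilon$ is independent of $\mathbf x$ and has a fixed law with mean zero, variance one and finite fourth moment. A *local alternative of strength* $t\in(0,\infty)$ is a sequence of such models with
$$\sigma\to1,\qquad \sup_{n,s}\int h_s^4<\infty,\qquad \frac{n}{\sqrt{2p}}\sum_s\beta_s^2\to t.$$
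It is *normal* if $\varepsilon\sim N(0,1)$, and has a *common shape* if $h_1=\cdots=h_p$. In a linear model, $h_s$ is the standardized quantile function of $X_s$. Gaussian covariates thus give the common shape $q=\Phi^{-1}$, whatever their variances.

Let $P_0$ be the law under which $Y\sim N(0,1)$ is independent of $\mathbf x$. Fix $\alpha\in(0,1)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$. A *level $\alpha$ test* is any sequence $\varphi=(\varphi_n)$ of $[0,1]$-valued functions of the $U_{is}$ and $Y_i$ with $\limsup E_0\varphi_n\le\alpha$. This includes tests that know the $F_s$.

### 2.2 Cumulative covariance as a kernel

Let $\mathcal S$ be the Hilbert space of symmetric square-integrable kernels on $(0,1)^2$ with $\int L(u,v)\,dv=0$. We regard its elements as operators. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$, so $\|L\|$ is the Hilbert–Schmidt norm. The signal in (2.1) is summarized by
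$$\Theta_n=\frac n{\sqrt{2p}}\sum_s\beta_s^2\,h_s\otimes h_s.$$

For $u\in(0,1)$ and $\tau=\log\{u/(1-u)\}$, define the *threshold shape* $\chi_\tau(v)=\{u-I(v\le u)\}/\{u(1-u)\}^{1/2}$. Then
$$\langle\chi_\tau,\chi_{\tau'}\rangle=e^{-|\tau-\tau'|/2}.\tag{2.2}$$
The cumulative covariance of $Y$ given $X_s$ equals $\beta_s^2\langle h_s,Kh_s\rangle/\sqrt{90}$, where
$$K=\sqrt{90}\int_0^1u(1-u)\,\chi_\tau\otimes\chi_\tau\,du.\tag{2.3}$$
This operator has eigenfunctions $\sqrt2\cos(\pi ku)$ and eigenvalues $\sqrt{90}/(\pi k)^2$, $k\ge1$. Hence $\|K\|=1$.

In this notation, the power formula of Li et al. (2023, Section 2.6) reads $\Phi(-z_\alpha+\langle K,\Theta_n\rangle)$. This is our benchmark. Direct integration gives
$$e_0:=\langle q,Kq\rangle=\{15/(2\pi^2)\}^{1/2}\approx0.872,\qquad \langle\chi_\tau,K\chi_\tau\rangle=\sqrt{10}\,u(1-u).\tag{2.4}$$

### 2.3 The rank test generated by a kernel

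For $L\in\mathcal S$, let $C_s(L)$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $L(U_{is},U_{js})/n$. Let $\Pi$ be the orthogonal projection of symmetric zero-diagonal matrices onto those with zero row sums. This is the U-centering of Székely and Rizzo (2014). Define
$$A_s(L)=\Pi\,E\{C_s(L)\mid\text{ranks of }X_{1s},\ldots,X_{ns}\},\qquad A=A(L)=p^{-1/2}\sum_sA_s(L).$$
With $\mathbf y=(Y_1,\ldots,Y_n)^{\rm T}$, put
$$Z_L=\frac{\mathbf y^{\rm T}A\mathbf y}{\{2\sum_{i,j}A_{ij}^2(Y_i-\overline Y)^2(Y_j-\overline Y)^2\}^{1/2}}.$$
The *kernel test* rejects when $Z_L>z_\alpha$. It uses the covariates only through their ranks.

**Theorem 1.** *Let $L\in\mathcal S$ with $\|L\|=1$.*

*(i) Along every local alternative, $Z_L-\langle L,\Theta_n\rangle$ converges in distribution to $N(0,1)$.*

*(ii) Suppose that (1.1) holds, with ${\rm var}(Y\mid\mathbf x)\ge c>0$ and $E\{(Y-EY)^4\mid\mathbf x\}\le C$. Then $Z_L$ converges in distribution to $N(0,1)$. Here Assumption 1 may be replaced by continuity of the $F_s$ and the condition that $\|A\|_{\rm op}/\|A\|_F\to0$ in probability.*

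In particular, $Z_K$ attains the benchmark.

### 2.4 A bound for arbitrary tests

Let $\{W(L):L\in\mathcal S\}$ be a centered Gaussian process with covariance $\langle L,L'\rangle$. For a test $\psi=\psi(W)\in[0,1]$, write
$$\Psi(\Theta)=E\big[\psi\exp\{W(\Theta)-\|\Theta\|^2/2\}\big].$$
This is the power of $\psi$ when the operator $\Theta$ is observed in symmetric Gaussian noise. It is continuous in $\Theta$. For a probability measure $\nu$ on shapes, put $\Theta_\nu=\int h\otimes h\,\nu(dh)$.

**Theorem 2.** *For every level $\alpha$ test $\varphi$ there is a test $\psi$, with $E\psi\le\alpha$, that has the following property. For every finitely supported $\nu$ and every $t>0$, there is a normal local alternative of strength $t$, with shapes in the support of $\nu$ and $\Theta_n\to t\Theta_\nu$, along which*
$$\liminf_n E\varphi_n\le\Psi(t\Theta_\nu).$$

## 3 Asymptotic Relative Efficiency

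### 3.1 The attainable efficiencies

The *efficiency* $e_\varphi(h)$ is the supremum of the numbers $e\ge0$ such that
$$\liminf_nE\varphi_n\ge\Phi(-z_\alpha+et)$$
for every $t>0$ and every normal local alternative of strength $t$ with common shape $h$. It is zero if there is no such number. For the CCov test and $h=q$, this gives 0.872.

**Theorem 3.** *For every level $\alpha$ test $\varphi$ there is a positive semidefinite $L\in\mathcal S$ with $\|L\|=1$ such that*
$$e_\varphi(h)\le\langle h,Lh\rangle\quad\text{for all shapes }h.$$
*The kernel test generated by $L$ has efficiency exactly $\langle h,Lh\rangle$ for every $h$.*

By Bessel's inequality, every test satisfies $\sum_ke_\varphi(h_k)^2\le1$ for orthonormal shapes $h_k$. The CCov test attains equality on the cosine basis.

### 3.2 The Gaussian linear model

For $0<\lambda<1$, let ${\rm Eff}(\lambda)$ be the largest value of $e_\varphi(q)$ among level $\alpha$ tests with $e_\varphi(h)\ge\lambda\langle h,Kh\rangle$ for all shapes $h$. For $\omega>0$, put $G_j=\langle q,(K+\omega)^{-j}q\rangle$, $j=1,2$.

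**Theorem 4.** *(i) Fix $t_0>0$. Suppose that a level $\alpha$ test satisfies*
$$\liminf_n\{E\varphi_n-\Phi(-z_\alpha+\langle K,\Theta_n\rangle)\}\ge0$$
*along every normal local alternative of strength $t_0$ with strictly increasing shapes. Then Theorem 2 holds with $\psi=I\{W(K)>z_\alpha\}$. In particular, $e_\varphi(h)\le\langle h,Kh\rangle$ for every shape, and $e_\varphi(q)\le e_0$.*

*(ii) The graph of ${\rm Eff}$ is the curve*
$$\lambda=(1+2\omega G_1/G_2-\omega^2)^{-1/2},\qquad {\rm Eff}(\lambda)=\lambda\,(e_0+\omega G_1^2/G_2),\qquad\omega>0.$$
*It is attained by the kernel $\lambda(K+\omega\,w\otimes w)$, where $w=G_2^{-1/2}(K+\omega)^{-1}q$. As $\delta\downarrow0$,*
$${\rm Eff}(1-\delta)-e_0\sim\frac{2\pi^2}{90^{1/4}}\,\frac{(2\delta/3)^{3/4}}{\log(1/\delta)}.$$

Part (i) reflects an exact optimality property. By (2.3), the CCov test is most powerful in the limit when the covariates act through thresholds whose quantile levels have the Beta$(2,2)$ distribution. Every strictly increasing shape is the standardized quantile function of a continuous law. For rank tests, the hypothesis of part (i) therefore involves linear models only.

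### 3.3 Monotone effects

Fix a target power $\gamma\in(\alpha,1)$ and put $\Delta=z_\alpha+\Phi^{-1}(\gamma)$. Let $\mathcal H$ be a class of shapes that is bounded in $L^4$. Define $t^*(\mathcal H)$ as the infimum of those $t$ for which some level $\alpha$ test has $\liminf E\varphi_n\ge\gamma$ along every normal local alternative with strength at least $t$ and shapes in $\mathcal H$. Define $t^\circ(\mathcal H)$ in the same way, using only alternatives with a common shape. For a single known shape, both equal $\Delta$.

**Proposition 1.** *Let $\Theta^*$ be the element of least norm in the closed convex hull of $\{h\otimes h:h\in\mathcal H\}$. Then $t^*(\mathcal H)=\Delta/\|\Theta^*\|$. If $\Theta^*\ne0$, the kernel $\Theta^*/\|\Theta^*\|$ attains this value.*

For $0<a\le1/2$, let $\mathcal M_a$ be the class of nondecreasing shapes that are constant on $(0,a)$ and on $(1-a,1)$. Decreasing effects are covered by the signs of the $\beta_s$. With $\ell=\log\{(1-a)/a\}$, put
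$$L_\ell=\frac1{2\sqrt{1+\ell}}\Big(\chi_{-\ell}\otimes\chi_{-\ell}+\chi_\ell\otimes\chi_\ell+\int_{-\ell}^{\ell}\chi_\tau\otimes\chi_\tau\,d\tau\Big).$$

**Theorem 5.** *(i) Let $e:\mathbb R\to[0,\infty)$. A level $\alpha$ test with $e_\varphi(\chi_\tau)\ge e(\tau)$ for all $\tau$ exists if and only if there is a locally absolutely continuous $g\ge e$ with*
$$\tfrac12\int_{\mathbb R}(g^2+g'^2)\le1.$$

*(ii) We have $t^*(\mathcal M_a)=\Delta\sqrt{1+\ell}$, and the kernel $L_\ell$ attains it. The strength required by the CCov test on $\mathcal M_a$ is exactly $\Delta/\{\sqrt{10}\,a(1-a)\}$.*

For $a=0.01$, the worst-case efficiency of the CCov test is about 0.031. That of $L_\ell$ is about 0.423, and no test does better.

### 3.4 Linear models with unknown covariate distributions

For $\kappa>1$, let $\mathcal K_\kappa$ be the class of strictly increasing shapes with $\int h^4\le\kappa$. For tests based on the covariate ranks and the responses, alternatives with these shapes are exactly the linear models with independent continuous covariates of kurtosis at most $\kappa$. A common shape means that the covariates have the same distribution up to location and scale.

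**Theorem 6.** *(i) Even with a common shape in $\mathcal K_\kappa$, the CCov test requires strength at least $\Delta(\kappa+3)/\sqrt{10}$ to guarantee power $\gamma$, and every kernel test requires at least $\Delta(1+\log\kappa)^{1/2}$.*

*(ii) As $\kappa\to\infty$,*
$$t^*(\mathcal K_\kappa)\sim\Delta\,(\log\kappa)^{1/2},\qquad t^\circ(\mathcal K_\kappa)\sim\Big(\frac38\,\Delta\,\log\kappa\,\log\log\kappa\Big)^{1/3}.$$
*The first value is attained asymptotically by a kernel test, and the second by a Bonferroni combination of finitely many kernel tests.*

The smaller order arises because a common shape makes $\Theta_n$ of rank one. If the shape is spread over many thresholds, it correlates with their average. If it is concentrated on few, a scan finds them. The least favorable shapes lie between these cases and have unequal weights, which affects the constant.

## 4 Discussion

In the setting studied here, the CCov test cannot be improved everywhere, but it is far from minimax over monotone effects. Reweighting the thresholds removes this gap when the shapes may differ between covariates. When they coincide, combining kernels gives a further gain at any fixed power.

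The efficiency in Theorems 3, 4(ii) and 5(i) is a guarantee at all signal strengths simultaneously. Theorem 6 shows that a guarantee at one power can be easier to meet. The power results assume independent covariates, as does the efficiency comparison of Li et al. (2023). We make no optimality claim for nonnormal errors, and we prove validity under (1.1) only, not under the weaker marginal hypothesis. Finally, Theorem 6 takes $n\to\infty$ before $\kappa\to\infty$, and its scan test is not intended for practical use.

## REFERENCE

Abelson, R.P. and Tukey, J.W. (1963). "Efficient utilization of non-numerical information in quantitative analysis: general theory and the case of simple order." *Ann. Math. Statist.*, **34**, 1347–1369.

Butucea, C. and Ingster, Y.I. (2013). "Detection of a sparse submatrix of a high-dimensional noisy matrix." *Bernoulli*, **19**, 2652–2688.

Chernoff, H. and Savage, I.R. (1958). "Asymptotic normality and efficiency of certain nonparametric test statistics." *Ann. Math. Statist.*, **29**, 972–994.

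de Jong, P. (1987). "A central limit theorem for generalized quadratic forms." *Probab. Theory Related Fields*, **75**, 261–277.

Feng, L., Zou, C., Wang, Z., and Chen, B. (2013). "Rank-based score tests for high-dimensional regression coefficients." *Electron. J. Statist.*, **7**, 2131–2149.

Gayraud, G. and Ingster, Y.I. (2012). "Detection of sparse additive functions." *Electron. J. Statist.*, **6**, 1409–1448.

Goeman, J.J., van de Geer, S.A., and van Houwelingen, H.C. (2006). "Testing against a high dimensional alternative." *J. R. Statist. Soc. B*, **68**, 477–493.

Grenander, U. (1950). "Stochastic processes and statistical inference." *Ark. Mat.*, **1**, 195–277.

Hodges, J.L. and Lehmann, E.L. (1956). "The efficiency of some nonparametric competitors of the t-test." *Ann. Math. Statist.*, **27**, 324–335.

Ingster, Y.I., Tsybakov, A.B., and Verzelen, N. (2010). "Detection boundary in sparse regression." *Electron. J. Statist.*, **4**, 1476–1526.

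Janssen, A. (1995). "Principal component decomposition of non-parametric tests." *Probab. Theory Related Fields*, **101**, 193–209.

Li, R., Xu, K., Zhou, Y., and Zhu, L. (2023). "Testing the effects of high-dimensional covariates via aggregating cumulative covariances." *J. Amer. Statist. Assoc.*, **118**, 2184–2194.

Nyblom, J. (1989). "Testing for the constancy of parameters over time." *J. Amer. Statist. Assoc.*, **84**, 223–230.

Székely, G.J. and Rizzo, M.L. (2014). "Partial distance correlation with methods for dissimilarities." *Ann. Statist.*, **42**, 2382–2412.

van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wei, Y., Wainwright, M.J., and Guntuboyina, A. (2019). "The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii." *Ann. Statist.*, **47**, 994–1024.

Zhang, X., Yao, S., and Shao, X. (2018). "Conditional mean and quantile dependence testing in high dimension." *Ann. Statist.*, **46**, 219–246.

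Zhao, P. and Yuan, L. (2026). "Rank-based Maxsum test for high dimensional regression coefficient." arXiv:2603.14231.

Zhong, P.S. and Chen, S.X. (2011). "Tests for high-dimensional regression coefficients with factorial designs." *J. Amer. Statist. Assoc.*, **106**, 260–274.

# Supplement

## S.1. Lemma 1 and Its Proof

**Lemma 1.** *Let $L_1,\ldots,L_p$ belong to a fixed finite subset of $\mathcal S$. Write $A_s=A_s(L_s)$, $C_s=C_s(L_s)$, $A=p^{-1/2}\sum_sA_s$ and $\widetilde A=p^{-1/2}\sum_sC_s$. Then $\|A_s\|_F\le\|L_s\|$. Uniformly in the choice of the $L_s$,*
$$\max_sE\|A_s-C_s\|_F^2\to0,\qquad E\|A-\widetilde A\|_F^2\to0,$$
*and $\|A\|_F^2-p^{-1}\sum_s\|L_s\|^2$ and $\|A\|_{\rm op}$ tend to zero in probability.*

*Proof.* The entries of $C_s$ above the diagonal are centered and uncorrelated, with variance $\|L_s\|^2/n^2$. The null space of $\Pi$ has dimension $n$, so $E\|C_s-\Pi C_s\|_F^2=O(1/n)$. The rank $\sigma$-fields increase with $n$ and determine $U_{1s}$ and $U_{2s}$ in the limit. Martingale convergence therefore gives $E\|A_s-C_s\|_F^2\to0$. The matrices $A_s-C_s$ are independent and centered, which gives the second limit.

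Permuting the observations permutes the rows and columns of $A_s$. Hence $\|A_s\|_F$ is deterministic. It is at most $\|L_s\|$ and equals $\|L_s\|+o(1)$. For $s\ne r$,
$$E\langle A_s,A_r\rangle_F^2\le2E\langle A_s,C_r\rangle_F^2+2\|L_s\|^2E\|A_r-C_r\|_F^2=o(1).$$
These inner products are centered and uncorrelated for different unordered pairs. This proves the claim for $\|A\|_F^2$.

By exchangeability and the zero row sums, $EA_s^2=\|A_s\|_F^2(I-\mathbf 1\mathbf 1^{\rm T}/n)/(n-1)$. Since ${\rm tr}(A_sA_rA_sA_r)\le{\rm tr}(A_s^2A_r^2)$,
$$E\,{\rm tr}A^4\le p^{-2}\Big\{\sum_s\|L_s\|^4+3\sum_{s\ne r}{\rm tr}(EA_s^2\,EA_r^2)\Big\}=O(p^{-1}+n^{-1}).\qquad\square$$

## S.2. Proof of Theorem 1

We use the following consequence of de Jong (1987, Theorem 5.2). Let $A$ be deterministic and symmetric, with zero diagonal, $\|A\|_F\to1$ and $\|A\|_{\rm op}\to0$. Let the $e_i$ be independent and centered, with variances bounded below and fourth moments bounded above. Then $\mathbf e^{\rm T}A\mathbf e$, divided by its standard deviation, is asymptotically $N(0,1)$.

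Put $a_i=\sum_jA_{ij}^2\le\|A\|_{\rm op}^2$, and define
$$V(\mathbf e)=2\sum_{i,j}A_{ij}^2e_i^2e_j^2,\qquad N(\mathbf e)=\Big(\sum_ia_ie_i^4\Big)^{1/4}.$$
Then $EV(\mathbf e)={\rm var}(\mathbf e^{\rm T}A\mathbf e)$ and ${\rm var}\,V(\mathbf e)\le C\sum_ia_i^2\to0$. Hölder's inequality gives
$$|V(\mathbf e')-V(\mathbf e)|\le C\,N(\mathbf e'-\mathbf e)\{N(\mathbf e)+N(\mathbf e')\}^3.\tag{S.1}$$

*Part (ii).* Condition on the covariates, rescale so that $\|A\|_F=1$, and take $e_i=Y_i-EY$. Then $\mathbf y^{\rm T}A\mathbf y=\mathbf e^{\rm T}A\mathbf e$. By (S.1), centering at $\overline Y$ changes $V$ by $o_P(1)$. Under Assumption 1, Lemma 1 supplies the condition on $\|A\|_{\rm op}$.

*Part (i).* Write $\rho^2=\sum_s\beta_s^2$. Both $\rho^2$ and $n\rho^2/p$ tend to zero. Let $\mathbf h_s=(h_s(U_{is}))_{i\le n}$, $\mathbf m_s=\beta_s\mathbf h_s$ and $\mathbf m=\sum_s\mathbf m_s$.

Call a term degenerate if integrating out any one of the covariates that it involves gives zero. Degenerate terms involving different sets of covariates are orthogonal. We have $E(A_s\mathbf m_s)=0$, since its entries are equal and sum to zero. Hence every $A_s\mathbf m_r$ is degenerate, and
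$$E\|A\mathbf m\|^2\le n\rho^2/p+2\rho^2\to0.$$

Because ${\rm tr}A_s=0$, the term $\mathbf m_r^{\rm T}A_s\mathbf m_{r'}$ is degenerate unless $r=r'=s$. When degenerate, its second moment is at most $2\beta_r^2\beta_{r'}^2$ if $s\notin\{r,r'\}$, and at most $n\beta_r^2\beta_{r'}^2$ otherwise. The contribution of these terms to $\mathbf m^{\rm T}A\mathbf m$ thus has second moment $O(\rho^4+n\rho^4/p)=o(1)$.

For the remaining terms, we claim that
$$\max_sE\big|n^{-1}\mathbf h_s^{\rm T}A_s\mathbf h_s-\langle h_s,Lh_s\rangle\big|\to0.$$
Lemma 1 and $E\|\mathbf h_s\|^4=O(n^2)$ allow us to replace $A_s$ by $C_s$. Split $L$ into a bounded kernel and a remainder of small $L^2$ norm. The bounded part gives a U-statistic of variance $O(1/n)$. The remainder contributes at most twice its norm. This proves the claim, and therefore
$$\mathbf y^{\rm T}A\mathbf y=\sigma^2\boldsymbol\varepsilon^{\rm T}A\boldsymbol\varepsilon+\sqrt2\,\langle L,\Theta_n\rangle+o_P(1).$$

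By (S.1), it remains to show that $N(\mathbf m)=o_P(1)$. Let $\mathbf v_s$ be the first column of $A_s$ and $m_1$ the first entry of $\mathbf m$. Given $U_{11},\ldots,U_{1p}$, the $\mathbf v_s$ are independent. They are also centered, by exchangeability and the zero column sums. We have $\|\mathbf v_s\|\le1$ and $E\|\mathbf v_s\|^2\le1/n$, and $m_1-\beta_sh_s(U_{1s})$ is independent of $\mathbf v_s$. Hence
$$EN(\mathbf m)^4=\frac np\sum_sE(\|\mathbf v_s\|^2m_1^4)\le\frac{Cn}p\sum_s(\rho^4/n+\beta_s^4)\to0.\qquad\square$$

## S.3. Proof of Theorem 2

*Step 1: the limiting test.* Put $W_n(L)=\mathbf y^{\rm T}A(L)\mathbf y/\sqrt2$. This is linear in $L$, and $E_0W_n(L)^2\le\|L\|^2$. By Lemma 1, its finite-dimensional distributions under $P_0$ converge to those of $W$.

Choose a subsequence along which $\varphi_n$ and the values of $W_n$ on an orthonormal basis converge jointly in law, to $(\varphi_\infty,W)$. The second moment bound extends this joint convergence to every $L$. Set $\psi=E(\varphi_\infty\mid W)$, so that $E\psi\le\alpha$.

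*Step 2: averaging over coefficients.* Put $\rho^2=t\sqrt{2p}/n$ and $\sigma^2=1-\rho^2$. Draw $h_s\sim\nu$ and $\beta_s\sim N(0,\rho^2/p)$, all independently. Given the shapes and the covariates,
$$\mathbf y\sim N(0,I+D),\qquad D=\rho^2\Big(p^{-1}\sum_s\mathbf h_s\mathbf h_s^{\rm T}-I\Big).$$
Apply Lemma 1 with $L_s=h_s\otimes h_s$. The off-diagonal part of $D$ is $\sqrt2\,t\widetilde A$. Its diagonal has expected squared norm $O(n\rho^4/p)=o(1)$. Therefore, in probability,
$$\|D-\sqrt2\,tA\|_F\to0,\qquad\|D\|_F^2\to2t^2,\qquad\|D\|_{\rm op}\to0.$$
Let $R_n$ be the likelihood ratio with respect to $P_0$, given the shapes. Expanding in the eigenvalues of $D$ gives, under $P_0$,
$$\log R_n=\tfrac12(\mathbf y^{\rm T}D\mathbf y-{\rm tr}D)-\tfrac14\|D\|_F^2+o_P(1)=tT_n-t^2/2+o_P(1),$$
where $T_n=\mathbf y^{\rm T}A\mathbf y/\sqrt2$ is asymptotically $N(0,1)$. Both $R_n$ and its limit in law have mean one, so $R_n$ is uniformly integrable.

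*Step 3: averaging over shapes.* Form $T_n'$ from the same data and an independent draw of the shapes. Lemma 1 and the law of large numbers show that
$$(T_n,T_n',W_n(\Theta_\nu))\Rightarrow(\xi+\zeta,\xi+\zeta',\xi).$$
Here $\xi,\zeta,\zeta'$ are independent centered normal variables with variances $\|\Theta_\nu\|^2$, $1-\|\Theta_\nu\|^2$ and $1-\|\Theta_\nu\|^2$.

For bounded continuous $F$, put $\overline F(x)=EF(x+\zeta)$. The mean square of $E\{F(T_n)\mid\text{data}\}-\overline F(W_n(\Theta_\nu))$ equals
$$E\big[\{F(T_n)-\overline F(W_n(\Theta_\nu))\}\{F(T_n')-\overline F(W_n(\Theta_\nu))\}\big]\to0.$$
Take $F(x)=\min(e^{tx-t^2/2},M)$ and let $M\to\infty$. By uniform integrability,
$$E(R_n\mid\text{data})=\exp\{tW_n(\Theta_\nu)-t^2\|\Theta_\nu\|^2/2\}+o_P(1),$$
and the left side is uniformly integrable. The prior average of the power thus converges to $\Psi(t\Theta_\nu)$ along our subsequence.

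Under the prior, $n\sum_s\beta_s^2/\sqrt{2p}\to t$ and $\Theta_n\to t\Theta_\nu$ in probability. We can therefore choose deterministic parameters with these limits whose power is at most the prior average plus $o(1)$. $\square$

## S.4. Proof of Theorem 3

We may assume that $e_\varphi(h)>0$ for some $h$. For any such $h$, Theorem 2 gives
$$\Psi(t\,h\otimes h)\ge\Phi\{-z_\alpha+te_\varphi(h)\}\quad\text{for all }t>0.$$
Letting $t\downarrow0$ shows that $E\psi=\alpha$. Comparing derivatives at zero then gives $E\{\psi W(h\otimes h)\}\ge\Phi'(z_\alpha)e_\varphi(h)$.

For $M\in\mathcal S$ of norm one,
$$E\{\psi W(M)\}\le E\{W(M)-z_\alpha\}_++\alpha z_\alpha=\Phi'(z_\alpha).$$
Hence $E\{\psi W(M)\}=\Phi'(z_\alpha)\langle L_0,M\rangle$ for some $L_0$ with $\|L_0\|\le1$. Its positive part, rescaled to norm one, is the required $L$. The last assertion follows from Theorem 1. $\square$

## S.5. Proof of Theorem 4

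*Part (i).* Put $\Theta=t_0K/{\rm tr}K$. Threshold shapes are limits of strictly increasing shapes. By (2.3), $\Theta$ is thus a limit of operators $t_0\Theta_\nu$ with $\nu$ finitely supported on strictly increasing shapes. Theorem 2 and continuity give
$$\Psi(\Theta)\ge\Phi(-z_\alpha+\langle K,\Theta\rangle)=\Phi(-z_\alpha+\|\Theta\|).$$
This is the Neyman–Pearson bound. Uniqueness of the most powerful test forces $\psi=I\{W(K)>z_\alpha\}$ almost surely.

*Part (ii): the curve.* By Theorem 3 and the density of $L^4$ in $L^2$, we must maximize $\langle q,Lq\rangle$ subject to $L\succeq\lambda K$ and $\|L\|=1$.

The unit vector $w$ is an eigenvector of $q\otimes q/G_1-K$ with eigenvalue $\omega$. This operator has at most one positive eigenvalue. Setting $M=K+\omega\,w\otimes w$, we conclude that
$$N:=M-q\otimes q/G_1\succeq0,\qquad Nw=0.$$
Take $\lambda=1/\|M\|$. Every feasible $L$ satisfies
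$$\langle q,Lq\rangle/G_1=\langle L,M\rangle-\langle L,N\rangle\le\|M\|-\lambda\langle K,N\rangle,$$
with equality at $L=\lambda M$. The stated formulas follow from $\langle w,(K+\omega)w\rangle=G_1/G_2$ and $\langle w,q\rangle^2=G_1^2/G_2$. Since $1+\omega^2\le\|M\|^2\le(1+\omega)^2$, every $\lambda\in(0,1)$ occurs, and $\lambda\to1$ exactly when $\omega\to0$.

*Part (ii): the expansion.* The cosine coefficients $q_k$ of $q$ vanish for even $k$. Let $J(u)=\Phi'\{\Phi^{-1}(u)\}$. This function increases on $(0,1/2]$, and $J(u)\sim u\{2\log(1/u)\}^{1/2}$ as $u\to0$. For odd $k$, integration by parts gives
$$q_k=-\frac{2\sqrt2}{\pi k}\int_0^{\pi k/2}\frac{\sin v}{\pi k\,J(v/\pi k)}\,dv.$$
The decreasing functions $(2\log k)^{1/2}/\{\pi kJ(v/\pi k)\}$ converge to $1/v$ and are $O(1/v)$ on bounded intervals. Dominated convergence, with the second mean value theorem for the tail, yields $q_k^2\sim1/(k^2\log k)$ along odd $k$.

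Put $c=\sqrt{90}/\pi^2$, so that $G_j=\sum_kq_k^2(c/k^2+\omega)^{-j}$. The terms with $k\le\omega^{-1/4}$ contribute $O(\omega^{3/4-j})$. The others form a Riemann sum in $x=k\sqrt{\omega/c}$, and
$$G_j\sim\frac{\omega^{1/2-j}}{\sqrt c\,\log(1/\omega)}\int_0^\infty\frac{x^{2j-2}}{(1+x^2)^j}\,dx.$$
The two integrals equal $\pi/2$ and $\pi/4$. Thus $G_1/G_2\sim2\omega$ and $\delta=1-\lambda\sim3\omega^2/2$. It follows that
$${\rm Eff}(\lambda)-e_0\sim\frac{\pi\omega^{3/2}}{\sqrt c\,\log(1/\omega)},$$
which is the stated expansion. $\square$

## S.6. Proofs of Proposition 1 and Theorem 5

*Proposition 1.* Theorem 2 and the bound $\Psi(\Theta)\le\Phi(-z_\alpha+\|\Theta\|)$ give $t^*\ge\Delta/\|\Theta^*\|$. Minimality of the norm gives $\langle\Theta^*,h\otimes h\rangle\ge\|\Theta^*\|^2$ for $h\in\mathcal H$. Theorem 1 then gives the reverse inequality. $\square$

*Theorem 5(i).* By (2.2), the functions $g(\tau)=\langle L,\chi_\tau\otimes\chi_\tau\rangle$ with $\|L\|\le1$ form the unit ball of the Hilbert space with reproducing kernel $e^{-|\tau-\tau'|}$. Integration by parts identifies this space as $H^1(\mathbb R)$ with squared norm $\frac12\int(g^2+g'^2)$. Necessity now follows from Theorem 3, and sufficiency from Theorem 1.

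*Theorem 5(ii).* Every nondecreasing shape can be written as $h=\int\chi_\tau\,\mu(d\tau)$, where $\mu(d\tau)=\{u(1-u)\}^{1/2}dh(u)\ge0$. It belongs to $\mathcal M_a$ exactly when $\mu$ is supported on $[-\ell,\ell]$.

Let $L=\int\chi_\xi\otimes\chi_\xi\,\nu(d\xi)$ for a finite measure $\nu\ge0$, and put $g(\tau)=\langle\chi_\tau,L\chi_\tau\rangle$. By (2.2) and the triangle inequality,
$$\langle\chi_\tau,L\chi_{\tau'}\rangle\ge\langle\chi_\tau,\chi_{\tau'}\rangle\max\{g(\tau),g(\tau')\}.$$
Split $h=h_{\rm in}+h_{\rm out}$ according to whether $|\tau|\le\ell$. Integrating against $\mu\otimes\mu$ gives
$$\langle h,Lh\rangle\ge(1-\|h_{\rm out}\|^2)\min_{|\tau|\le\ell}g(\tau).\tag{S.2}$$
With (2.4), this proves the claim about the CCov test.

Now take $\nu=(\delta_{-\ell}+\delta_\ell+{\rm Leb}_{[-\ell,\ell]})/2$, the classical weighting for the mean of an Ornstein–Uhlenbeck process (Grenander, 1950). It has mass $1+\ell$, and $g=1$ on $[-\ell,\ell]$. Hence $\|L\|^2=1+\ell$ and $L_\ell=L/\|L\|$. By (S.2), $\langle h,L_\ell h\rangle\ge(1+\ell)^{-1/2}$ on $\mathcal M_a$. Conversely, $L/(1+\ell)$ lies in the closed convex hull of Proposition 1 and has norm $(1+\ell)^{-1/2}$. $\square$

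## S.7. Proof of Theorem 6

*Step 1: kernel tests and $t^*$.* We have
$$\int\chi_\tau^4=\{u(1-u)\}^{-1}-3=2\cosh\tau-1.$$
The $L^2$ closure of $\mathcal K_\kappa$ contains every $\chi_\tau$ for which this is at most $\kappa$, including all those with $|\tau|\le\log\kappa$. Part (i) and the bound $t^*\ge\Delta(1+\log\kappa)^{1/2}$ follow from Theorem 1, (2.4) and Section S.6.

For the upper bounds, take $a=1/(\kappa\log\kappa)$, so that $\ell\sim\log\kappa$. Up to an additive constant, $h_{\rm out}$ vanishes on $(a,1-a)$ and is bounded in absolute value by $|h|+\sqrt2$ elsewhere. Therefore
$$\sup_{h\in\mathcal K_\kappa}\|h_{\rm out}\|\le(2a\kappa)^{1/4}+2\sqrt a\to0.\tag{S.3}$$
By (S.2), $L_\ell$ attains $t^*\sim\Delta(\log\kappa)^{1/2}$.

In the remaining steps, limits are taken as $\ell\to\infty$. Fix $x>0$ and put
$$t=x(\ell\log\ell)^{1/3},\qquad\Lambda=\tfrac13\log\ell,\qquad k_0=t^2/(2\Lambda).$$
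Then $\log(\ell/k_0)\sim\Lambda$ and $2tk_0/\ell=3x^3$. We show that power $\gamma$ is attainable if $8x^3/3>\Delta$ and unattainable if $8x^3/3<\Delta$.

*Step 2: the upper bound for $t^\circ$.* Let $h=\int\chi_\tau\,d\mu\in\mathcal K_\kappa$ and $S=\mu([-\ell,\ell])$. Define
$$\overline\chi=(1+\ell/2)^{-1/2}\Big\{\tfrac12(\chi_{-\ell}+\chi_\ell)+\tfrac14\int_{-\ell}^\ell\chi_\tau\,d\tau\Big\}.$$
By (2.2), $\|\overline\chi\|=1$ and $\langle\overline\chi,\chi_\tau\rangle=(1+\ell/2)^{-1/2}$ for $|\tau|\le\ell$. Hence
$$t\langle\overline\chi,h\rangle^2\ge tS^2/(1+\ell/2).\tag{S.4}$$

Fix a small $\eta>0$ and then a large integer $B$. Put $j_0=\lceil\eta k_0\rceil$. For $j_0\le j\le k_0$ and each set $J$ of $j$ integers in $[-\ell-B-1,\ell]$, consider the span of the $\chi_\tau$ with
$$\tau\in B^{-1}\mathbb Z\cap\bigcup_{i\in J}[i,i+B+1].$$
Its dimension is at most $j(B+1)^2$. Choose a $1/B$-net of its unit sphere of size at most $(3B)^{j(B+1)^2}$, and let $\mathcal N_j$ be the union of these nets over $J$. Uniformly in $j$, we have $\log|\mathcal N_j|\le\{1+o(1)\}j\Lambda$.

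Take $\alpha'<\alpha$. Reject if $Z_{\overline\chi\otimes\overline\chi}>z_{\alpha'}$, or if
$$Z_{v\otimes v}>(1+\eta)\sqrt{2j\Lambda}=(1+\eta)\,t\sqrt{j/k_0}\quad\text{for some }j\text{ and }v\in\mathcal N_j.$$
For each $\ell$, this uses finitely many kernels. By Theorem 1 and a union bound, the test has level $\alpha$ for large $\ell$.

To study its power, partition $\mathbb R$ into intervals of length $B$ with a uniformly random offset. Split $h_{\rm in}$ into pieces accordingly. The expected sum of the inner products between different pieces is at most
$$\frac1B\iint|\tau-\tau'|e^{-|\tau-\tau'|/2}d\mu\,d\mu\le\frac4{eB}\iint e^{-|\tau-\tau'|/4}d\mu\,d\mu\le\frac3B\|h_{\rm in}\|^2,$$
with integrals over $[-\ell,\ell]^2$. The last step holds because the Fourier transform of $e^{-|\tau|/4}$ is at most twice that of $e^{-|\tau|/2}$.

Fix an offset achieving this bound. Let $y_1\ge y_2\ge\cdots$ be the norms of the pieces and put $M_j=\sum_{i\le j}y_i^2$. By (S.3), for large $\ell$,
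$$1-4/B\le M_\infty\le1,\qquad S\ge\sum_iy_i.$$

Suppose first that $M_j\ge(1+3\eta)\sqrt{j/k_0}$ for some $j\in[j_0,k_0]$. Let $v_0$ be the sum of the $j$ largest pieces. All inner products of thresholds are positive, so $\langle v_0,h\rangle/\|v_0\|\ge\|v_0\|\ge M_j^{1/2}$. Rounding its thresholds down to $B^{-1}\mathbb Z$ changes this ratio by a factor of at least $e^{-1/B}$, by (2.2). For large $B$, some $v\in\mathcal N_j$ therefore satisfies
$$\langle v,h\rangle^2\ge(e^{-1/B}M_j^{1/2}-1/B)^2\ge(1+2\eta)\sqrt{j/k_0}.$$
Its drift exceeds its critical value by at least $\eta^{3/2}t$, which tends to infinity.

Otherwise,
$$M_j\le\widetilde M_j:=\min\big\{M_\infty,(1+3\eta)\sqrt{(j+j_0)/k_0}\big\}\quad\text{for all }j\ge1.$$
With $\widetilde M_0=0$, the increments of $\widetilde M_j$ are nonincreasing and majorize $(y_i^2)$. Concavity of the square root gives
$$S\ge\sum_j(\widetilde M_j-\widetilde M_{j-1})^{1/2}\ge\{1+o(1)\}\sqrt{k_0}\int_\eta^{\theta}(2\sqrt u)^{-1/2}du,\qquad\theta=\Big(\frac{1-4/B}{1+3\eta}\Big)^2.$$
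The integral tends to $\sqrt{8/9}$ as $\eta\to0$ and $B\to\infty$. The drift in (S.4) is then at least $8x^3/3$, up to an arbitrarily small error.

If $8x^3/3>\Delta$ and $\alpha'$ is close enough to $\alpha$, Theorem 1 gives power at least $\gamma$ in both cases. The same bounds hold at larger strengths.

*Step 3: a least favorable prior.* Now take $a=2/\kappa$, so that again $\ell\sim\log\kappa$. Shapes in $\mathcal M_a$ satisfy $\int h^4\le\|h\|_\infty^2\le\kappa/2$, and are thus limits of members of $\mathcal K_\kappa$. By Theorem 2 and continuity, it suffices to find a prior on $\mathcal M_a$ under which the average of $\Psi(t\,h\otimes h)$ is below $\gamma$ for every $\psi$ with $E\psi\le\alpha$.

Fix a small $\eta>0$. Define a positive nonincreasing function $f$ on $(0,1)$ by
$$f(u)^2=\eta^{-1/2}\quad(u\le\eta),\qquad f(u)^2=(2\sqrt u)^{-1}\quad(u>\eta).$$
Then $\int f^2=1$ and $\int_0^uf^2\le\sqrt u$. Put
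$$F=\eta^{-1/2},\qquad k=\lceil(1+\eta)k_0\rceil,\qquad b=2\ell/k,\qquad d=3(1+\eta)x^3\Big(\int f\Big)^2.$$
Note that $b\asymp t$ and $\log b\sim\Lambda$. Since $d\to8x^3/3$ as $\eta\to0$, we may assume that $d<\Delta$.

Divide $[-\ell,\ell]$ into $k$ cells of length $b$. Draw $\tau_i$ uniformly from the initial segment of length $b-\sqrt b$ of cell $i$, and $V_i$ uniformly from $(0,1)$, all independently. Condition on the empirical distribution function of the $V_i$ being uniformly within $k^{-1/4}$ of the identity. This event has probability tending to one. For $J\subset\{1,\ldots,k\}$, put
$$h_J=c_h\,k^{-1/2}\sum_{i\in J}f(V_i)\chi_{\tau_i},\qquad\Theta_J=t\,h_J\otimes h_J.$$
Write $h$ and $\Theta$ when $J=\{1,\ldots,k\}$, and choose $c_h$ so that $\|h\|=1$.

Different cells contribute $O(ke^{-\sqrt b/2})=o(1/t)$ in total to any inner product of such sums. Hence, uniformly over the prior and over $J$,
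$$c_h\to1,\qquad\|h_J\|^2\le\sqrt{|J|/k}+o(1),\qquad t\langle\overline\chi,h\rangle^2\to d.\tag{S.5}$$

Let $\mathcal E_h$ be the event that $W(\Theta_J)\le\langle\Theta,\Theta_J\rangle+2t\sqrt k$ for all $J$. When $W$ is shifted by $\Theta$, this event fails with probability at most $2^ke^{-2k}$. Put
$$R_h=\exp\{W(\Theta)-t^2/2\}\,I(\mathcal E_h),$$
and let $R$ be the prior average of $R_h$.

*Step 4: the second moment.* We show that $\limsup ER^2\le e^{d^2}$. Let $h'$ be an independent draw from the prior, and put
$$\xi_i=f(V_i)f(V_i')e^{-|\tau_i-\tau_i'|/2},\qquad\overline\xi=k^{-1}\sum_i\xi_i,\qquad J=\{i:|\tau_i-\tau_i'|\le\Lambda\}.$$
Then $\langle h,h'\rangle=\{1+o(1)\}\overline\xi+o(1/t)$. The conditioning in Step 3 inflates probabilities by a factor of at most $1+o(1)$, so we may treat the $\xi_i$ as independent. They lie in $[0,F]$, with mean $m\sim4(\int f)^2/b$ and variance $O(1/b)$. Thus $t\langle h,h'\rangle\to d$ in probability.

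First consider pairs with $|J|<k/(20F^2)$. For large $\ell$, they satisfy $\overline\xi\le y_0:=1/(10F)$. For $e^2m\le y\le y_0$, Chernoff's bound gives
$$P(\overline\xi\ge y)\le(em/y)^{ky/F}\le\exp(-4t^2y^2).$$
The second inequality uses $t^2\le2k\Lambda$ and the fact that $y^{-1}\log\{y/(em)\}$ decreases on this range. Since $tm$ is bounded, $\exp(t^2\langle h,h'\rangle^2)$ is uniformly integrable on these pairs. Given $h$ and $h'$, we have $E(R_hR_{h'})\le\exp(t^2\langle h,h'\rangle^2)$. These pairs therefore contribute at most $e^{d^2}+o(1)$.

For the other pairs, put $N=(\Theta_J+\Theta_J')/2$. Bound the product of the indicators by
$$\exp\big\{-W(N)+\tfrac12\langle\Theta,\Theta_J\rangle+\tfrac12\langle\Theta',\Theta_J'\rangle+2t\sqrt k\big\}.$$
Gaussian integration gives
$$\log E(R_hR_{h'})\le\langle\Theta,\Theta'\rangle-\tfrac12\langle\Theta_J,\Theta'\rangle-\tfrac12\langle\Theta,\Theta_J'\rangle+\tfrac12\|N\|^2+2t\sqrt k.$$
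By the definition of $J$, the numbers $\langle h,h'\rangle$, $\langle h_J,h'\rangle$ and $\langle h,h_J'\rangle$ differ by $o(1)$. The first three terms thus sum to $o(t^2)$. By (S.5), the whole expression is at most
$$\frac{t^2|J|}{2k}+o(t^2)\le\frac{|J|\Lambda}{1+\eta}+o(k\Lambda).$$
On the other hand,
$$P(|J|=j)\le2^k(3\Lambda/b)^j=\exp\{-j\Lambda+o(k\Lambda)\}.$$
Summing over $j\ge k/(20F^2)$ shows that these pairs contribute $o(1)$.

*Step 5: conclusion.* Put $G=\exp\{d\,W(\overline\chi\otimes\overline\chi)-d^2/2\}$, so that $EG^2=e^{d^2}$. By (S.5) and the bound on the failure of $\mathcal E_h$, we have $E(RG)\to e^{d^2}$. Step 4 then gives $E(R-G)^2\to0$. Removing the truncation changes $R$ by $o(1)$ in $L^1$.

Uniformly in $\psi$, the prior average of $\Psi(t\,h\otimes h)$ is therefore at most
$$E(\psi G)+o(1)\le\Phi(-z_\alpha+d)+o(1).$$
Since $d<\Delta$, this is below $\gamma$ for large $\ell$. $\square$
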